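# WHICH GEOMETRIES ADMIT HSS COMPRESSION? KERNEL MATRICES AND CONFORMAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchically semiseparable (HSS) approximation of a kernel matrix is usually expected to be efficient when the points lie on a curve. This paper identifies the geometric property that decides the matter for nonvanishing homogeneous kernels of negative degree, such as the Cauchy and Coulomb kernels. The entrywise relative accuracy is fixed and the cluster tree may be chosen freely. We prove that the worst-case HSS rank over $n$-point subsets of a compact set $K\subset\mathbb R^d$ is $n^{o(1)}$ if and only if the conformal Assouad dimension of $K$ is at most one. For the Cauchy kernel on a planar set of conformal Assouad dimension $Q\ge1$, the upper growth exponent of this rank lies between $(Q-1)/(2Q-1)$ and $(Q-1)/Q$. The lower value is attained for every $Q\in(1,2)$ and the upper value for $Q=2$. If $Q<3/2$, there is a tree on which the HSS system can be solved from its generators in $O(n)$ operations. In particular, the Sierpiński gasket has exponent zero, while a spiral of finite length can have the exponent of a filled square.

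**1. Introduction.** Kernel matrices are commonly compressed in one of two nested formats. An $\mathcal H^2$ matrix compresses only the interactions of well-separated clusters, and its ranks are insensitive to the geometry. An HSS matrix compresses the interaction of each cluster with its entire complement. This stronger requirement gives access to fast direct solvers [8], but the ranks then depend on where the points lie. The SMASH algorithm of Cai, Chow, Saad and Xi [5] constructs both formats. Its linear complexity in the HSS case assumes bounded ranks, and its authors remark that in potential theory this is generally to be expected only on curves. They test the method on curves that wind and fold, such as a snail and a sunflower. This raises a question: *which sets have the property that all their point configurations admit HSS approximations of small rank?*

Existing analyses fall into two groups. The first treats particular geometries with their natural trees, including contours [16], Cauchy-like matrices on the circle [3], and uniformly filled $d$-dimensional regions, where the rank estimate is $n^{1-1/d}$ [12]. The second treats arbitrary matrices on a prescribed tree [2]. To our knowledge, neither provides a geometric condition that is both necessary and sufficient.

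The closest results concern graph separators. These can be bounded in terms of fractal dimension [19]. Hume, Mackay and Tessera [14] bounded the separation profile [4] of a hyperbolic group from above in terms of a conformal dimension of its boundary. Our upper bound is a matrix counterpart of theirs. The lower bounds that we know of in terms of conformal dimension need additional structure, such as a Poincaré inequality [14] or a product with an interval, as in the work of Hume and Mackay on round trees [13]. That work is the closest precedent for our lower bound, and we claim no novelty for the lower separator exponent in the product case. The main new step here is a lower bound for *every* compact subset of $\mathbb R^d$.

**1.1. Contributions.** We consider kernels of the form

$$(1.1)\qquad \kappa(x,y)=g(x-y),\qquad g(tz)=t^{-\alpha}g(z)\quad(t>0),$$

where $\alpha>0$ and $g:\mathbb R^d\setminus\{0\}\to\mathbb C$ is continuous and nowhere zero. Fix an entrywise relative tolerance $\epsilon\in(0,1)$. For a finite set $X$, let $\rho(X)$ be the least HSS rank that meets this tolerance, minimized over all cluster trees. For a nonempty compact set $K$, put

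$$\rho_K(n)=\max_{X\subset K,\ |X|\le n}\rho(X),\qquad \theta(K)=\inf\{\vartheta\ge0:\rho_K(n)=O(n^\vartheta)\}.$$

The main results are as follows.

*1. A geometric characterization.* Let $\dim_AK$ and $\operatorname{Cdim}_AK$ denote the Assouad and conformal Assouad dimensions (Section 2.3). Set

$$Q=\max\{1,\operatorname{Cdim}_AK\},\qquad \gamma=\min\{1,\,2\alpha/\dim_AK\}>0,$$

with $\gamma=1$ if $\dim_AK=0$. Theorems 3.3 and 4.4 give

$$(1.2)\qquad \gamma\,\frac{Q-1}{2Q-1}\ \le\ \theta(K)\ \le\ \frac{Q-1}{Q}.$$

Hence $\theta(K)=0$ exactly when $\operatorname{Cdim}_AK\le1$. We have $\gamma=1$ for the Cauchy kernel on every planar set, and for the Coulomb kernel whenever $\dim_AK\le2$.

*2. Linear complexity beyond curves.* On a suitable tree, the HSS generators occupy $O(n)$ storage if $Q<2$. Given these generators, a ULV solve costs $O(n)$ if $Q<3/2$. The points may be distributed arbitrarily in $K$ (Corollary 5.2).

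*3. Sharpness.* For the Cauchy kernel, products of a Cantor set with an interval attain the lower bound in (1.2) for every $Q\in(1,2)$. A square and a rectifiable spiral attain the upper bound with $Q=2$ (Section 6).

**1.2. Outline and Notation.** Section 2 reviews the matrix structures and the two dimensions. Section 3 constructs trees of small rank, and Section 4 proves the lower bound. Complexity is analyzed in Section 5. Section 6 contains examples and Section 7 concludes.

We use the following conventions:

- $\|\cdot\|$ is the maximum norm on $\mathbb R^d$, and $|\cdot|$ denotes cardinality or modulus.
- After translation and scaling, $K\subset[0,1)^d$.
- A *box* $B$ of level $l\ge0$ is a half-open dyadic subcube of $[0,1)^d$ with side $h_B=2^{-l}$. The concentric half-open cube of side $kh_B$ is $kB$. Two boxes *touch* if their closures meet.
- $M|_{S\times S'}$ is the submatrix of $M$ with rows $S$ and columns $S'$.
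- Positive constants $c,C$ may depend on $K$, $\kappa$, $\epsilon$ and fixed exponents, but never on the point set.

**2. Rank structures and conformal dimension.**

**2.1. HSS rank.** A *cluster tree* on $X$ is a binary tree of subsets of $X$. Its root is $X$, its leaves are singletons, and every nonleaf is the disjoint union of its two children. The *HSS rank* of $M$ on this tree is the largest rank of $M|_{S\times(X\setminus S)}$ or $M|_{(X\setminus S)\times S}$ over its nodes $S$. These ranks are the sizes of the minimal nested generators [8]. For disjoint sets we write

$$b(S,S')=\operatorname{rank}M|_{S\times S'}+\operatorname{rank}M|_{S'\times S}.$$

We call $M$ an *$\epsilon$-approximation* if $|M_{xy}-\kappa(x,y)|\le\epsilon|\kappa(x,y)|$ for all $x\ne y$. This is the type of accuracy provided by the farfield expansion in [5, (2.6)]. The diagonal plays no role. Thus $\rho(X)$ is the minimum HSS rank over all $\epsilon$-approximations and all trees. Every $\epsilon$-approximation satisfies

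$$(2.1)\qquad c\|x-y\|^{-\alpha}\le|M_{xy}|\le C\|x-y\|^{-\alpha}.$$

Suppose the points carry nonnegative weights with positive total, none exceeding $2/3$ of the total. Then every cluster tree has a *balanced node*, meaning one with between $1/3$ and $2/3$ of the total weight. To find it, descend to the heavier child until the weight is at most $2/3$ of the total.

**2.2. Farfield rank.** The upper bounds use only the following $\mathcal H^2$-type property.

DEFINITION 2.1. *A matrix indexed by $X$ has farfield rank at most $r$ if $b(S,S')\le r$ whenever, for some $x$ and $t\ge0$, all points of $S$ are within distance $t$ of $x$ and all points of $S'$ are at distance greater than $3t$ from $x$.*

LEMMA 2.2. *There is an $r=r(\kappa,\epsilon)$ such that every finite $X\subset[0,1)^d$ has an $\epsilon$-approximation of farfield rank at most $r$.*

*Proof.* This is the standard polynomial construction. Choose a polynomial $g_0$ in $d$ real variables with $|g-g_0|\le\epsilon|g|$ on $\{1\le\|z\|\le4\}$. For $x\ne y$, let $l$ be the first level at which their boxes do not touch. Then $1\le2^l\|x-y\|\le4$, so $M_{xy}=2^{\alpha l}g_0(2^l(x-y))$ is an $\epsilon$-approximation.

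If $y\notin3B$, then $l$ is the same for all $x\in B$. Hence $M_{xy}$ and $M_{yx}$ are polynomials of bounded degree in $x\in B$, and $b(X\cap B,X\setminus3B)\le C$. In Definition 2.1 the cases $t=0$ and $t\ge1$ are trivial. Otherwise $S$ is covered by boundedly many boxes $B$ that meet $S$ and have $t/2<h_B\le t$. The set $S'$ misses each $3B$. □

**2.3. Conformal Assouad dimension.** The *Assouad dimension* of a metric space is the infimum of the exponents $p$ with the following property: for some $C_0$, every $\delta R$-separated subset of a ball of radius $R$ has at most $C_0\delta^{-p}$ points, for all $R>0$ and $0<\delta\le1$.

A metric $\sigma$ on $K$ is *quasisymmetric* to the given one if, for some homeomorphism $\omega$ of $[0,\infty)$,

$$(2.2)\qquad \|x-y\|\le t\|x-x'\|\quad\Longrightarrow\quad\sigma(x,y)\le\omega(t)\,\sigma(x,x').$$

The *conformal Assouad dimension* $\operatorname{Cdim}_AK$ is the infimum of $\dim_A(K,\sigma)$ over these metrics [15]. It is relevant here because (2.2) preserves the notion of well-separated clusters.

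We need one substantial external result. Fix $a,\lambda,L>1$ and maximal $a^{-i}$-separated sets $K_i\subset K$, $i\in\mathbb Z$. Join two points of $K_i$ if their balls of radius $\lambda a^{-i}$ in $K$ meet. For $x\in K_i$, consider the paths in $K_{i+k}$ from the ball of radius $a^{-i}$ about $x$ to the complement of the ball of radius $La^{-i}$. Their *$p$-modulus* is the infimum of $\sum_zw(z)^p$ over weights $w\ge0$ on $K_{i+k}$ whose sum along each such path is at least one. Let $\mathcal M_{p,k}$ be the supremum of this modulus over $i$ and $x$.

THEOREM 2.3. *(Murugan [17], extending Carrasco Piaggio [7].) For every compact doubling metric space, and in particular every compact $K\subset\mathbb R^d$,*

$$\operatorname{Cdim}_AK=\inf\{p>0:\liminf_{k\to\infty}\mathcal M_{p,k}=0\}.$$

**3. Construction of HSS trees.** Let $0<\vartheta<1$. Call $M$ *$\vartheta$-bisectable* if every $Y\subset X$ with $m\ge2$ points has a partition $Y_1\cup Y_2$ with

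$$|Y_1|,|Y_2|\ge cm,\qquad b(Y_1,Y_2)\le Cm^\vartheta.$$

We obtain such partitions from the random sphere argument for separators (cf. [11, 14]), carried out in the metric $\sigma$.

LEMMA 3.1. *Let $p>Q$. A matrix of farfield rank at most $r$ on a finite subset of $K$ is $(1-1/p)$-bisectable, with constants depending only on $K$, $p$ and $r$.*

*Proof.* Choose $\sigma$ satisfying (2.2) and the packing bound $C_0\delta^{-p}$. Put $c_0=1/(2\cdot4^pC_0)$. If $c_0m<2$, split off one point.

Otherwise take a smallest closed $\sigma$-ball that is centered in $Y$ and contains at least $c_0m$ points of $Y$. Let $z$ be its center and $R>0$ its radius. The set $Y'=\{x\in Y:\sigma(z,x)\le2R\}$ is covered by at most $4^pC_0$ balls of radius $R/2$ centered in $Y$. By minimality, $|Y'|\le m/2$. Choose $u$ uniformly in $[R,2R]$ and set

$$Y_1=\{x\in Y:\sigma(z,x)\le u\},\qquad Y_2=Y\setminus Y_1.$$

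Both parts have at least $c_0m$ points.

Let $I=\lceil p^{-1}\log_2m\rceil$. For $0\le i\le I$, define the shell

$$L_i=\{x\in Y_1:2^{-i}R<u-\sigma(z,x)\le2^{1-i}R\}.$$

Independently of $u$, partition $Y'$ into at most $C2^{ip}$ sets of $\sigma$-diameter at most $2^{-i}R/\max\{1,\omega(3)\}$. Each set meets $L_i$ with probability at most $2^{1-i}$.

Let $S$ be its intersection with $L_i$. For $x,x'\in S$ and $y\in Y_2$ we have $\sigma(x,y)>\omega(3)\sigma(x,x')$. By (2.2), $\|x-y\|>3\|x-x'\|$, and therefore $b(S,Y_2)\le r$.

A given point lies in $Y_1$ but in no shell with probability at most $2^{-I}$. It then contributes at most two to $b(Y_1,Y_2)$. Consequently

$$\mathbb E\,b(Y_1,Y_2)\le Cr\sum_{i=0}^I2^{i(p-1)}+2m2^{-I}\le C'm^{1-1/p}.$$

Some value of $u$ satisfies this bound. □

LEMMA 3.2. *If $M$ is $\vartheta$-bisectable, then every nonempty $Y\subset X$ has a cluster tree whose nodes satisfy $b(S,Y\setminus S)\le C_1|Y|^\vartheta$.*

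*Proof.* Bisect recursively. The set $Y\setminus S$ is the union of the siblings of $S$ and of its ancestors. Thus $b(S,Y\setminus S)$ is at most the sum of $C|S'|^\vartheta$ over the proper ancestors $S'$ of $S$. Their sizes decrease geometrically from the root. □

Lemmas 2.2, 3.1 and 3.2 yield the upper bound.

THEOREM 3.3. *For every nonempty compact $K\subset\mathbb R^d$ and every kernel (1.1), $\theta(K)\le1-1/Q$.*

**4. Lower bound analysis.** We show that small HSS ranks force the moduli in Theorem 2.3 to tend to zero. Small ranks first give small separators in a graph of boxes. These separators then force any random chain in $K$ to visit many separated boxes with substantial probability. Iterating over scales gives the modulus estimate.

**4.1. From ranks to separators.** The first lemma is the familiar trace bound for rank (cf. [1]).

LEMMA 4.1. *Let $M$ satisfy (2.1). For $a=1:N$, let $x_a\in S$ and $y_a\in X\setminus S$ satisfy $\|x_a-y_a\|\le6h_a$. If*

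$$(4.1)\qquad\sum_{a'\ne a}\frac{(h_ah_{a'})^\alpha}{\|x_a-y_{a'}\|^{2\alpha}}\le H\quad\text{for every }a,$$

*then $\operatorname{rank}M|_{S\times(X\setminus S)}\ge cN/(1+H)$.*

*Proof.* Choose $u_a\in\mathbb C$ with $u_a^2=1/M_{x_ay_a}$, and put $G_{aa'}=u_aM_{x_ay_{a'}}u_{a'}$. Then $\operatorname{tr}G=N$ and $\|G\|_F^2\le CN(1+H)$. The claim follows from $|\operatorname{tr}G|^2\le\operatorname{rank}(G)\|G\|_F^2$. □

The *box graph* joins two distinct boxes if they touch and their levels differ by at most one. In particular, it joins each box to its parent. Its degree is at most a constant $\Delta=\Delta(d)$.

A *chain of step $\delta$* is a finite sequence in $K$ whose consecutive distances are at most $\delta$. A box $B$ is *$s$-thick* if some chain of step $h_B/(4s)$ meets both $B$ and the complement of $3B$.

LEMMA 4.2. *Let $\vartheta>\theta(K)/\gamma$. Let $V$ be a set of $s\ge2$ boxes, all $s$-thick. Give them nonnegative weights with positive total, none exceeding $2/3$ of the total. Then $V$ has a partition into two parts, each with at least $1/3$ of the weight, joined by at most $C_2s^\vartheta$ edges.*

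*Proof.* We first choose representatives. By thickness, each $B\in V$ has a point $x_0\in B\cap K$ such that, for $k=0:s-1$, some point of $K$ has distance from $x_0$ in $[kh_B/s,(k+\frac14)h_B/s]$. These $s$ candidates are at least $3h_B/(4s)$ apart.

Process the boxes in order of increasing size. Each representative already chosen is within $h_B/(4s)$ of at most one candidate for $B$. We can therefore choose $x_B\in K$ with

$$(4.2)\qquad\operatorname{dist}(x_B,B)\le h_B,\qquad\|x_B-x_{B'}\|\ge\frac{\max\{h_B,h_{B'}\}}{4s}\quad(B\ne B').$$

Fix $\theta'>\theta(K)$ and $0<\gamma'<\gamma$ with $\theta'/\gamma'<\vartheta$. The set $X=\{x_B\}$ has an $\epsilon$-approximation of HSS rank at most $Cs^{\theta'}$ on some tree. A balanced node $S$ of this tree partitions $V$. Let $F$ be the set of edges between the two parts.

Each $a\in F$ gives representatives $x_a\in S$ and $y_a\notin S$. Let $B_a$ be the box represented by $x_a$, and let $h_a$ be its side. Then $\|x_a-y_a\|\le6h_a$.

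Choose an integer $\Lambda=O(\log s)$ with $(64s^22^{-\Lambda})^\alpha\le1/s$. Classify the edges by the level of $B_a$ modulo $\Lambda$ and by its integer coordinates modulo $20$. Keep a largest class, and within it keep one edge for each box $B_a$. The number $N$ of remaining edges satisfies

$$|F|/(20^d\Delta\Lambda)\le N\le s.$$

We now bound the sum (4.1) for these edges. If $h_a\ne h_{a'}$, then (4.2) gives $\|x_a-y_{a'}\|\ge\max\{h_a,h_{a'}\}/(8s)$. Each such term is at most $1/s$.

If $h_a=h_{a'}=h$ and $a\ne a'$, then $\|x_a-x_{a'}\|\ge17h$, so $\|x_a-y_{a'}\|\ge\|x_a-x_{a'}\|/2$. Since $2\alpha/\gamma'>\dim_AK$, the $k$th nearest such point $x_{a'}$ is at distance at least $chk^{\gamma'/(2\alpha)}$ from $x_a$. These terms sum to at most $C\sum_{k\le N}k^{-\gamma'}\le C'N^{1-\gamma'}$.

Lemma 4.1 gives $N^{\gamma'}\le Cs^{\theta'}$. Hence $|F|\le Cs^{\theta'/\gamma'}\log s\le C_2s^\vartheta$. □

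**4.2. From separators to random chains.** For a box $B_0$ and $j\ge0$, let $\Gamma_j(B_0)$ consist of the chains of step $2^{-j}h_{B_0}$ that start in $B_0$, end outside $3B_0$, and stay in $5B_0$. For a finitely supported probability measure $\mu$ on $\Gamma_j(B_0)$, put

$$\eta(B)=\mu\{\text{chains that meet }B\}.$$

The *depth* of a box is its level minus that of $B_0$. A family of boxes is *separated* if the cubes $5B$ are pairwise disjoint.

Every chain in $\Gamma_j(B_0)$ has diameter greater than $h_{B_0}$. If it meets a box $B$ of depth $i\in[2,j]$, it cannot stay in $3B$. Reversing it if necessary and stopping at the first exit shows that

$$(4.3)\qquad\text{a chain that meets }B\text{ contains a subchain in }\Gamma_{j-i}(B).$$

The next lemma is the core of the argument.

LEMMA 4.3. *Let $\vartheta>\theta(K)/\gamma$ and $1<q<1/\vartheta-1$. There is a $J$ such that, for all $j\ge J$ and all $B_0$ and $\mu$ as above, some separated family $\mathcal F$ with depths in $[2,J]$ satisfies*

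$$\sum_{B\in\mathcal F}\eta(B)^q\ge2.$$

*Proof.* Suppose the conclusion fails for some $\mu$. Let $f(N)$ be the largest size of a separated family with depths in $[2,J]$ and $\eta\ge1/N$ on every member. Then

$$(4.4)\qquad f(N)\le2N^q.$$

We derive a contradiction by considering $1\le N\le N_*$. The constant $N_*$ is fixed in Step 4, independently of $J$, $B_0$ and $\mu$. We take $J$ sufficiently large in terms of $N_*$.

*Step 1: counting frequently visited boxes.* Let $\mathcal G(N)$ contain all boxes with depth in $[2,J-5]$ and $\eta\ge1/N$. We claim that

$$(4.5)\qquad|\mathcal G(N)|\le Cf(160^dN).$$

Call a box eligible if its depth is in $[2,J]$ and $\eta\ge160^{-d}/N$. Select a separated family of eligible boxes greedily, from small to large, and let $Z$ be the set of their centers. Then $|Z|\le f(160^dN)$. The center of every eligible box $B'$ is within $5h_{B'}$ of $Z$.

Let $B\in\mathcal G(N)$ have side $h=2^{-l}$. By (4.3), every chain that meets $B$ also meets $5B\setminus3B$. Both sets therefore contain an eligible box of side $h/32$. It follows that there are $z,z'\in Z$ within $3h$ of the center of $B$ with

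$$h/2\le\|z-z'\|\le4h.$$

We count such boxes by the usual charging argument for well-separated pairs (cf. [6]). Choose nested maximal $2^{-i}$-separated subsets $Z_i\subset Z$, $i\in\mathbb Z$. The set $Z_{l+2}$ contains points at distance less than $h/4$ from $z$ and from $z'$. These points are distinct and less than $8h$ apart, so one of them is not in $Z_{l-3}$. Charge $B$ to that point. A point is charged at no more than five levels, and by boundedly many boxes at each level. This proves (4.5).

*Step 2: an adaptive partition.* The family $\mathcal G(N)$ is closed under taking parents, down to depth two. By (4.4) and (4.5), its members have depth at most $CN^q$. For large $J$, it therefore contains every box of depth at least two with $\eta\ge1/N$.

Start with the boxes of depth two in $5B_0$. Subdivide a box whenever it touches a member of $\mathcal G(N)$ of the same level, possibly itself. Let $V(N)$ consist of all boxes occurring in this process that have $\eta>0$, and put $v(N)=|V(N)|$. The undivided members are called leaves. Then $\mathcal G(N)\subset V(N)$, the leaves cover all chains in the support of $\mu$, and each leaf has $\eta<1/N$.

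We have $v(N)\le20^d+6^d|\mathcal G(N)|$ and $f(20^d)\ge1$. Thus, for a constant $C_3\ge1$,

$$(4.6)\qquad v(N)\le C_3f(C_3N)\le2C_3^{q+1}N^q.$$

Touching leaves differ by at most one level. Indeed, suppose a leaf $B$ of level $l$ touches a leaf of level at least $l+2$. The ancestor of the latter at level $l+1$ was subdivided, so it touches some $B'\in\mathcal G(N)$ of level $l+1$. Then $\operatorname{dist}(B,B')\le h_B/2$. The parent of $B'$ therefore touches $B$, which would have forced $B$ to be subdivided.

The size and depth of $V(N)$ are bounded in terms of $N_*$. For large $J$, all its boxes are consequently $v(N)$-thick, and consecutive chain points lie in equal or touching leaves. So Lemma 4.2 applies to all subsets of $V(N)$, and each chain defines a walk through leaves in the box graph.

Finally, every chain meets at least $2^i$ boxes of depth $i$, for $2\le i\le J$. There are at most $(5\cdot2^i)^d$ such boxes in $5B_0$. Each one with $\eta(B)\ge1/N$ contains at least $N\eta(B)$ leaves. Hence

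$$(4.7)\qquad v(N)\ge2^iN-(5\cdot2^i)^d.$$

*Step 3: dividing the graph.* We claim that, for all sufficiently large $t$ and all $N\in[t,N_*]$,

$$(4.8)\qquad f(N/t)\le C_4t^{1-1/\vartheta}v(N)+N.$$

We use the two-phase division of Frederickson [10]. Given a partition of $V(N)$ into pieces, define the *load* of a box as the number of edges joining it to other pieces. For a leaf, add $N$ times the probability that the chain starts there. Each box has load at most $\Delta+1$. The load of a piece is the sum over its boxes.

Set $s=\lfloor(t/(12C_2))^{1/\vartheta}\rfloor$, and assume that $s\ge2$ and $t\ge2(\Delta+1)$.

In the first phase, apply Lemma 4.2 with unit weights until every piece has at most $s$ boxes. The pieces that are split and have sizes in a given interval $[m,3m/2)$ are disjoint. Summing over these size ranges shows that at most $Cv(N)s^{\vartheta-1}$ edges are cut. The total load $W$ after this phase satisfies

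$$W\le C_4t^{1-1/\vartheta}v(N)+N.$$

In the second phase, repeatedly split any piece of load at least $t$, using the loads as weights. A split increases the total load by at most $2C_2s^\vartheta\le t/6$, and both new pieces have load at least $t/3$. After $k$ splits we therefore have $kt/3\le W+kt/6$. So the process ends with total load at most $2W$. At most $W$ edges have been cut, and every piece has load less than $t$.

A walk that visits a piece either starts in it or enters one of its leaves along a cut edge. Each such edge is used with probability less than $1/N$. Thus every piece is visited with probability less than $t/N$.

Now let $B$ have depth at least two and $\eta(B)\ge t/N$. The members of $V(N)$ contained in $B$ form a connected subgraph whose leaves are visited with probability $\eta(B)$. This subgraph cannot lie in one piece, so it contains a cut edge. Disjoint boxes give distinct edges, and (4.8) follows.

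*Step 4: the contradiction.* Put $T=C_3t$. For $T\le N\le N_*$, (4.6) and (4.8) give

$$v(N/T)\le C_3C_4t^{1-1/\vartheta}v(N)+C_3N.$$

Since $q<1/\vartheta-1$, we can fix $t$ so that the first coefficient is at most $T^{-q}/4$. Using (4.7) with a large fixed $i$, we can then fix $N_0\ge1$ so that $C_3N\le T^{-q}v(N)/4$ for $N\ge N_0$. It follows that

$$v(TN)\ge2T^qv(N)\qquad(N_0\le N\le N_*/T).$$

Choose $k$ with $2^k>2C_3^{q+1}N_0^q$ and set $N_*=T^kN_0$. Then $v(N_*)\ge2^kT^{kq}$, contradicting (4.6). None of $t,i,N_0,k$ depends on $J$, as required. □

**4.3. From random chains to conformal dimension.** It remains to pass from boxes of varying sizes to boxes of one size. A passage of this kind, formulated for weights, appears in [9].

THEOREM 4.4. *For every nonempty compact $K\subset\mathbb R^d$ and every kernel (1.1),*

$$\theta(K)\ge\gamma\,\frac{Q-1}{2Q-1}.$$

*Proof.* Suppose not. Then $Q>1$, and we can choose $\vartheta$ and $q$ with

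$$\frac{\theta(K)}\gamma<\vartheta<\frac{Q-1}{2Q-1},\qquad\frac Q{Q-1}<q<\frac1\vartheta-1.$$

The dual exponent $p=q/(q-1)$ satisfies $1<p<Q$. Define

$$E_j=\inf_{B_0,\,\mu}\ \sum_{B\text{ of depth }j}\eta(B)^q,$$

where $\mu$ ranges over finitely supported probability measures on $\Gamma_j(B_0)$, and $\inf\emptyset=\infty$. Each $E_j$ is positive, because some box of depth $j$ has $\eta\ge(5\cdot2^j)^{-d}$.

Let $j\ge J$, fix $\mu$, and take $\mathcal F$ from Lemma 4.3. For $B\in\mathcal F$ of depth $i$, condition on meeting $B$ and pass to a subchain as in (4.3). This gives a probability measure on $\Gamma_{j-i}(B)$ whose visiting probabilities are at most $\eta(\cdot)/\eta(B)$. Hence

$$\sum_{B'\subset5B\text{ of depth }j}\eta(B')^q\ge\eta(B)^qE_{j-i}.$$

The cubes $5B$ are disjoint, so $E_j\ge2\min_{2\le i\le J}E_{j-i}$. Thus $E_j\to\infty$.

For fixed $B_0$ and $j$, the chains meet only finitely many different sets of boxes of depth $j$. If $\Gamma_j(B_0)$ is nonempty, the minimax theorem applied to weights on these boxes gives

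$$\max_{w\ge0,\ \|w\|_p\le1}\ \min_{\xi\in\Gamma_j(B_0)}\ \sum_{B\text{ met by }\xi}w(B)=\min_\mu\|\eta\|_q\ge E_j^{1/q}.$$

So there is a weight $w_{B_0}$ with sum at least one on every chain of $\Gamma_j(B_0)$ and with $\sum_Bw_{B_0}(B)^p\le E_j^{-p/q}$. For an empty family take the zero weight.

Now consider a nonempty path family in the definition of $\mathcal M_{p,k}$. Put $R=a^{-i}$ and $\delta=a^{-i-k}$, and choose a dyadic side $h$ with $(L-1)R/8<h\le(L-1)R/4$. Every path starts in one of boundedly many boxes $B_0$ of side $h$ and leaves $3B_0$.

Let $j$ be the largest integer with $2^{-j}h\ge2\lambda\delta$. Then $j\to\infty$ uniformly as $k\to\infty$, and for large $k$ every path has an initial segment in one of the families $\Gamma_j(B_0)$. Give each point of $K_{i+k}$ the sum of the weights $w_{B_0}$ of its box. This weight has sum at least one on every path. Each box of side $2^{-j}h$ contains boundedly many points of $K_{i+k}$, so the modulus is at most $CE_j^{-p/q}$.

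Therefore $\mathcal M_{p,k}\to0$. Theorem 2.3 gives $\operatorname{Cdim}_AK\le p<Q$, a contradiction. □

COROLLARY 4.5. *For every kernel (1.1) and every $\epsilon\in(0,1)$, we have $\rho_K(n)=O(n^\vartheta)$ for all $\vartheta>0$ if and only if $\operatorname{Cdim}_AK\le1$.*

**5. Complexity analysis.** Linear complexity does not require bounded ranks, provided that large ranks occur at few nodes. Write $b(S)=b(S,X\setminus S)$. The storage for the generators and the cost of a ULV solve [8] are bounded by constant multiples of $\sum_S(1+b(S))^e$, with $e=2$ and $e=3$ respectively. We control these sums by also balancing the skeleton of each cluster, as in the approximation of rank-width [18].

THEOREM 5.1. *If an $n\times n$ matrix $M$ is $\vartheta$-bisectable, there is a cluster tree such that, for each $e\in\{2,3\}$ with $e\vartheta\ne1$,*

$$\sum_S(1+b(S))^e\le Cn^{\max\{1,e\vartheta\}}.$$

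*Proof.* We describe how to split a node $Y$ with $|Y|\ge2$. Let $Z,Z'\subset X\setminus Y$ index a column basis of $M|_{Y\times(X\setminus Y)}$ and a row basis of $M|_{(X\setminus Y)\times Y}$. Then $|Z|+|Z'|=b(Y)\le2|Y|$.

Apply Lemma 3.2 to $Y\cup Z\cup Z'$, with $C_1\ge1$, and put $w=C_1(3|Y|)^\vartheta$. A node $S_1$ of that tree and its complement $S_2$ give sets $Y_i=Y\cap S_i$. By the basis property,

$$(5.1)\qquad b(Y_i)\le|Z\cap S_i|+|Z'\cap S_i|+w.$$

If $b(Y)\le30w$, call $Y$ regular and choose $S_1$ balanced for the counting measure on $Y$. Then $|Y_i|\le2|Y|/3$ and $b(Y_i)\le31w$.

Otherwise choose $S_1$ balanced for the weights $1_Z+1_{Z'}$. Then (5.1) gives $b(Y_i)\le0.7\,b(Y)$. In particular neither part equals $Y$, and $b(Y_1)^e+b(Y_2)^e\le0.98\,b(Y)^e$.

Since $b(X)=0$, summing over all splits gives

$$\sum_Sb(S)^e\le0.98\sum_Sb(S)^e+C\sum_{Y\text{ regular}}|Y|^{e\vartheta}.$$

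Regular nodes with sizes in $[m,3m/2)$ are disjoint, so there are at most $n/m$ of them. Summing over $m=(3/2)^i\le n$ proves the claim. □

COROLLARY 5.2. *For a kernel (1.1) and any $n$ points of $K$, there is an $\epsilon$-approximation whose HSS generators occupy $O(n)$ storage if $Q<2$. If $Q<3/2$ and this approximation is nonsingular, a ULV solve from its generators costs $O(n)$.*

*Proof.* Apply Lemmas 2.2 and 3.1 and Theorem 5.1, with $Q<p<2$ or $Q<p<3/2$ respectively. □

The same conclusions hold for any matrix of bounded farfield rank. They concern the existence of a tree, and the costs of finding $\sigma$, the tree and the generators are not included.

**6. Examples.**

**6.1. Attainment of the lower bound.** For $0<\lambda<1/2$, let $\mathcal C_\lambda\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $\lambda$. Its dimension is $\beta=\log2/\log(1/\lambda)$. The product $K=\mathcal C_\lambda\times[0,1]$ has $Q=1+\beta$ [15, 20].

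THEOREM 6.1. *For the Cauchy kernel on $K=\mathcal C_\lambda\times[0,1]$,*

$$\theta(K)=\frac\beta{1+2\beta}=\frac{Q-1}{2Q-1}.$$

*Proof.* By Theorem 4.4 and Lemma 3.2, it suffices to show that the matrix of Lemma 2.2 is $\beta/(1+2\beta)$-bisectable.

Let $|Y|=m$ and $w=m^{\beta/(1+2\beta)}$. A rectangle of generation $i$ is a product $U\times I$, where $U$ is a construction interval of length $\lambda^i$ and $I$ is a closed interval of length $w\lambda^i$. Put $c_0=1/(4\lceil3/\lambda\rceil)$. As in Lemma 3.1, we may assume $c_0m\ge2$.

Choose a rectangle $U\times I$ of the largest possible generation $i$ that contains at least $c_0m$ points of $Y$, and put $h=\lambda^i$. The set $U\times3I$ is covered by $2\lceil3/\lambda\rceil$ rectangles of the next generation, so it contains at most $m/2$ points. Extend $I$ at both ends by a length chosen uniformly in $[0,wh]$. Let $Y_1$ consist of the points in the extended rectangle, and let $Y_2=Y\setminus Y_1$.

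Let $e(x)$ be the distance from $x\in Y_1$ to the top or bottom side, whichever is nearer. Set $\delta=hw^2/m\le h$. The expected number of points with $e(x)\le\delta$ is at most $2w$. Fix an extension that satisfies this bound.

Every $x\in Y_1$ is at distance at least $\min\{e(x),(1-2\lambda)h\}$ from $Y_2$. The points with $e(x)>h$ are covered by $O(w)$ squares of side $ch$. Those with $2^{-k-1}h<e(x)\le2^{-k}h$ are covered by $O(2^{k\beta})$ squares of side $c2^{-k}h$. For small $c$, Definition 2.1 applies to each of these groups and $Y_2$. Thus

$$b(Y_1,Y_2)\le C\bigl(w+(h/\delta)^\beta\bigr)=2Cw.\qquad\square$$

**6.2. Attainment of the upper bound.** Call $K$ *nonporous* if, for every $m$, some cube can be divided into $m^d$ equal subcubes that all meet $K$.

THEOREM 6.2. *If $d\ge2$, $K$ is nonporous and $2\alpha\ge d-1$, then $Q=d$ and $\theta(K)=1-1/d$.*

*Proof.* Use a subdivision into $(3m)^d$ subcubes of side $h$, and select a point of $K$ from every third subcube in each direction. This gives points $x_v$, $v\in\{1,\dots,m\}^d$, with

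$$2h\|v-v'\|\le\|x_v-x_{v'}\|\le4h\|v-v'\|.$$

Let $S$ be a balanced node of any cluster tree on these points. Two independent uniform indices lie on opposite sides of $S$ with probability at least $4/9$. Change the first index into the second one coordinate at a time. This shows that, in some coordinate direction, at least $4m^{d-1}/(9d)$ grid lines meet both sides.

Choose one adjacent pair separated by $S$ on each such line. For these pairs, (4.1) holds with

$$H=C\sum_{u\in\mathbb Z^{d-1},\ 0<\|u\|<m}\|u\|^{-2\alpha}=O(\log m).$$

Lemma 4.1 gives $\rho_K(m^d)\ge cm^{d-1}/\log m$. Since $Q\le d$, Theorem 3.3 yields both equalities. □

The spiral $\{0\}\cup\{t^{-2}e^{\mathrm it}:t\ge1\}$ has finite length. Every point of the disk of radius $T^{-2}$ about the origin is within $O(T^{-3})$ of it, so it is nonporous. In contrast, the Koch curve and the Sierpiński gasket have conformal Assouad dimension one [15, 21]. Table 6.1 collects the consequences.

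Table 6.1: Worst-case HSS rank exponents for the Cauchy kernel.

| $K$ | Hausdorff dimension | $\operatorname{Cdim}_AK$ | $\theta(K)$ |
|---|---|---|---|
| Koch curve | $\log4/\log3$ | $1$ | $0$ |
| Sierpiński gasket | $\log3/\log2$ | $1$ | $0$ |
| $\mathcal C_\lambda\times[0,1]$ | $1+\beta$ | $1+\beta$ | $\beta/(1+2\beta)$ |
| spiral above | $1$ | $2$ | $1/2$ |
| square | $2$ | $2$ | $1/2$ |

**7. Conclusion.** For kernels of the form (1.1) at fixed entrywise relative accuracy, the compact sets on which every point configuration has subpolynomial HSS rank are exactly those of conformal Assouad dimension at most one. Being a curve is neither necessary nor sufficient.

The lower bound concerns worst-case point sets along a sequence of sizes $n$, and particular discretizations may do better. It does not cover the logarithmic or double layer kernels. We have not determined whether the upper bound in (1.2) is attained for noninteger $Q$, or what the best lower bound is when $\gamma<1$.

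**REFERENCES**

[1] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput., 18 (2009).

[2] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Quasi-optimal hierarchically semi-separable matrix approximation*, arXiv:2505.16937.

[3] B. Beckermann, D. Kressner, and H. Wilber, *Compression properties for large Toeplitz-like matrices*, arXiv:2502.09823.

[4] I. Benjamini, O. Schramm, and Á. Timár, *On the separation profile of infinite graphs*, Groups Geom. Dyn., 6 (2012).

[5] D. Cai, E. Chow, Y. Saad, and Y. Xi, *SMASH: Structured matrix approximation by separation and hierarchy*, arXiv:1705.05443.

[6] P. B. Callahan and S. R. Kosaraju, *A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields*, J. ACM, 42 (1995).

[7] M. Carrasco Piaggio, *On the conformal gauge of a compact metric space*, Ann. Sci. Éc. Norm. Supér., 46 (2013).

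[8] S. Chandrasekaran, M. Gu, and T. Pals, *A fast ULV decomposition solver for hierarchically semiseparable representations*, SIAM J. Matrix Anal. Appl., 28 (2006).

[9] S. Eriksson-Bique, *Equality of different definitions of conformal dimension for quasiself-similar and CLP spaces*, Ann. Fenn. Math., 49 (2024).

[10] G. N. Frederickson, *Fast algorithms for shortest paths in planar graphs, with applications*, SIAM J. Comput., 16 (1987).

[11] S. Har-Peled, *A simple proof of the existence of a planar separator*, arXiv:1105.0103.

[12] K. L. Ho and L. Greengard, *A fast direct solver for structured linear systems by recursive skeletonization*, SIAM J. Sci. Comput., 34 (2012).

[13] D. Hume and J. M. Mackay, *Connecting conformal dimension and Poincaré profiles*, preprint, 2025.

[14] D. Hume, J. M. Mackay, and R. Tessera, *Poincaré profiles of groups*, Rev. Mat. Iberoam., 36 (2020).

[15] J. M. Mackay and J. T. Tyson, *Conformal Dimension: Theory and Application*, American Mathematical Society, 2010.

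[16] P. G. Martinsson and V. Rokhlin, *A fast direct solver for boundary integral equations in two dimensions*, J. Comput. Phys., 205 (2005).

[17] M. Murugan, *Conformal Assouad dimension as the critical exponent for combinatorial modulus*, Ann. Fenn. Math., 48 (2023).

[18] S. Oum and P. Seymour, *Approximating clique-width and branch-width*, J. Combin. Theory Ser. B, 96 (2006).

[19] A. Sidiropoulos and V. Sridhar, *Algorithmic interpretations of fractal dimension*, in Proc. 33rd Symposium on Computational Geometry, 2017.

[20] J. T. Tyson, *Sets of minimal Hausdorff dimension for quasiconformal maps*, Proc. Amer. Math. Soc., 128 (2000).

[21] J. T. Tyson and J.-M. Wu, *Quasiconformal dimensions of self-similar fractals*, Rev. Mat. Iberoam., 22 (2006).
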